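# Adversarial Bandits on Implicit Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the taxonomy bandit problem, the arms are the leaves of a known tree. Arms in the same subtree have similar rewards, but the learner is not told how similar. For stochastic rewards, this missing metric is known to cost only logarithmic factors under a quality condition on the tree. We determine its cost for adversarial rewards, with the condition imposed on the running sums of the rewards. On a binary tree of height $H$, our algorithm has regret $\tilde O\big(2^{\sqrt H}\,T^{\frac{d+1}{d+2}}\big)$, where $d$ is an adversarial zooming dimension of the unknown metric. For $H=O(\log T)$, this is the known-metric rate up to a factor $T^{o(1)}$. We prove that the factor $2^{\sqrt H}$ is optimal for $d=0$, and that a factor $2^{\Omega(\sqrt H)}$ is necessary for every fixed $d$. The factor disappears if the quality condition holds on every time interval.

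## 1 Introduction

Zooming algorithms handle large action spaces by refining a partition where rewards are high (Kleinberg et al., 2019; Bubeck et al., 2011). They split a region once its statistical uncertainty falls below its diameter, so they need numerical distances between arms. Often only a hierarchy is available, such as a catalogue of products or topics. Slivkins (2011) showed that a hierarchy suffices for stochastic rewards. If the variation within a subtree can be seen by comparing large parts of it, the learner can estimate diameters and nearly match an algorithm that knows them.

Podimata and Slivkins (2021) brought zooming to adversarial rewards. Their algorithm needs the metric, and they note that the results for taxonomies assume stochastic rewards. To our knowledge, it has remained open whether both assumptions can be dropped together. We show that they can, at a price that neither setting exhibits on its own.

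### 1.1 Taxonomy Bandits with Adversarial Rewards

The arm set $X$ consists of the leaves of a known finite tree, whose internal nodes have between $2$ and $b$ children. We identify a node with the set of its leaves. Let $\nu$ be the law of the leaf reached from the root by repeatedly moving to a uniformly random child. Put
$$\ell(v)=\log_2(1/\nu(v)),\qquad H=\Big\lceil\max_{x\in X}\ell(x)\Big\rceil\ge1.$$
The tree has depth at most $H$, and $|X|\le2^H$. For a binary tree, $H$ is the height.

An oblivious adversary fixes $\mu_1,\dots,\mu_T:X\to[0,1]$, where $T\ge2$. In round $t$, the learner picks $x_t$ and observes a reward $r_t\in[0,1]$ with conditional mean $\mu_t(x_t)$. Writing $G_t=\sum_{s\le t}\mu_s$, the regret is
$$R(T)=\max_{x\in X}G_T(x)-\mathbb E\sum_{t=1}^T\mu_t(x_t).$$

For a reward function $f$, let $f(v)$ be its $\nu$-average over $v$, and let $\operatorname{osc}(f,v)=\max_{x,y\in v}(f(x)-f(y))$. The **width** of $v$ is $\omega(v)=\max_t\operatorname{osc}(\mu_t,v)$. The implicit distance between two arms is the width of their least common ancestor. The learner does not know the widths.

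Fix $q\in(0,1]$. The nodes *visible* from $v$, and the variation that they reveal, are
$$V(v)=\{\text{nodes }w\subseteq v:\nu(w)\ge q\nu(v)\},\qquad \operatorname{vis}(f,v)=\max_{w,w'\in V(v)}(f(w)-f(w')).$$
Both $\operatorname{osc}$ and $\operatorname{vis}$ are seminorms in $f$, and $\operatorname{vis}\le\operatorname{osc}$. Following Slivkins (2011), $f$ has **quality $q$ at $v$** if
$$\operatorname{osc}(f,v)\le2\operatorname{vis}(f,v).\tag{1}$$

An instance has **prefix quality** $q$ if every $G_t$ satisfies (1) at every node. It has **interval quality** $q$ if every $G_t-G_s$ does. The two notions coincide for stochastic rewards. As a nonstochastic example, any sequence of affine rewards on the dyadic tree of $[0,1]^D$ has interval quality $2^{-D}$. Imposing (1) on each $\mu_t$ separately does not prevent linear regret (Appendix B.3).

Let $\operatorname{cov}(Y,\epsilon)$ be the least number of nodes of width at most $\epsilon$ that cover $Y$. We call $M=\operatorname{cov}(X,0)$ the number of **regions**. As in Podimata and Slivkins (2021), gaps are measured on running averages:
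$$\Delta_t(x)=\frac{\max_yG_t(y)-G_t(x)}t,\qquad X^\sigma_\epsilon=\{x:\Delta_t(x)\le\sigma\epsilon\text{ for some }t\in[\epsilon^{-2},T]\}.$$
The **adversarial zooming dimension**, with multiplier $c\ge1$ and slack $\sigma$, is at most $d\ge0$ if
$$\operatorname{cov}(X^\sigma_\epsilon,\epsilon)\le c\epsilon^{-d}\qquad\text{for all }\epsilon\in(0,1].\tag{2}$$
Replacing $X^\sigma_\epsilon$ by $X$ gives the covering dimension, which bounds the zooming dimension for every slack. The notation $\lesssim$ hides absolute constants. Tildes hide polynomials in $H$ and $\log T$.

**Main Contribution.** Table 1 places our three results next to earlier ones.

- Under prefix quality, we obtain regret $\tilde O(2^{\sqrt H}T^{\frac{d+1}{d+2}})$ without knowing the widths, $c$ or $d$. This also yields adaptation to unknown smoothness in adversarial continuum-armed bandits.
- We prove that a superpolylogarithmic overhead is unavoidable. On a complete binary tree with $q=1/8$ and at most $H^2$ regions, the minimax regret is $\tilde\Theta(\min\{T,2^{\sqrt H}\sqrt T\})$. It falls to $\tilde O(\sqrt T)$ if either the widths are known or the rewards are stochastic.
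- Under interval quality, a different tuning of the same algorithm removes the factor $2^{\sqrt H}$.

| | Rewards | Metric | Regret |
|---|---|---|---|
| Kleinberg et al. (2019) | Stochastic | Known | $\tilde O(T^{\frac{d+1}{d+2}})$ |
| Slivkins (2011) | Stochastic | Unknown | $\tilde O(T^{\frac{d+1}{d+2}})$ |
| Podimata and Slivkins (2021) | Adversarial | Known | $\tilde O(T^{\frac{d+1}{d+2}})$ |
| **Theorem 3.1**, interval quality | Adversarial | **Unknown** | $\tilde O(T^{\frac{d+1}{d+2}})$ |
| **Theorem 3.1**, prefix quality | Adversarial | **Unknown** | $\tilde O(2^{\sqrt H}T^{\frac{d+1}{d+2}})$ |
| **Theorem 4.1**, prefix quality, $d=0$ | Adversarial | **Unknown** | $\tilde\Omega(\min\{T,2^{\sqrt H}\sqrt T\})$ |

*Table 1: Dependence on $b$, $c$, $q$ and doubling constants is suppressed. The slack in the definition of $d$ differs between rows.*

## 2 Related Works

**Bandits with an Unknown Metric.** Taxonomy bandits go back to Pandey et al. (2007). Slivkins (2011) introduced condition (1) and the idea of estimating a width by comparing subtrees. Bull (2015) treated products of trees, and Ho et al. (2016) used estimated widths in contract design. All of these results are stochastic. Slivkins needs (1) only on subtrees containing an optimal arm, and uses constant slack, so our zooming bound does not subsume his.

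Without an extra condition, adapting to unknown smoothness costs a power of $T$ (Locatelli and Carpentier, 2018; Hadiji, 2019). Krishnamurthy et al. (2020) prove related trade-offs for smoothed benchmarks. Self-similarity plays a role like that of (1) in stochastic contextual bandits (Gur et al., 2022).

**Adversarial Adaptive Discretization.** Kleinberg (2004) handles adversarial rewards with a fixed grid. Podimata and Slivkins (2021) run a variant of EXP3.P (Auer et al., 2002) on a growing partition, in which children inherit their parent's scores and confidence terms. We use this architecture, along with their argument that a node of substantial weight has a small gap. Our weights take the volume-weighted form used by Liu, Chen and Huang (2026). Both papers split nodes by comparing a confidence term with a known diameter. Our estimators use implicit exploration (Kocák et al., 2014; Neu, 2015).

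## 3 Results for Zooming without a Metric

In round $t$, the algorithm holds a partition $\mathcal A_t$ of $X$ into $N_t$ *active* nodes. Let $\operatorname{act}_t(x)$ be the active node containing $x$.

Each node $v$ has a *head* $a(v)$, which is an ancestor of $v$ or $v$ itself, and a *tolerance* $m(v)\ge1$. The test for splitting $v$ uses all samples collected since its head became active. Define the **tier** of $v$ as $k(v)=\lceil\sqrt{\ell(v)}\rceil$, and let $K=\lceil\sqrt H\rceil$. We use two tunings.

- **Prefix tuning:** $a(v)$ is the highest ancestor of $v$ in the same tier, $m(v)=2^{k(v)}$, and $\Lambda=23H(K+1)2^K$.
- **Interval tuning:** $a(v)=v$, $m(v)=1$, and $\Lambda=12H$.

Within tier $k$, the values of $\ell$ differ by at most $2k$. Hence both tunings satisfy
$$\nu(a(v))\le m(v)^2\nu(v).\tag{3}$$
Set
$$\iota=\ln(6\cdot16^HT^2),\qquad \rho=\frac{\Lambda}{\sqrt q},\qquad \beta_t=\sqrt{\frac{\iota}{N_tT}},\qquad \eta_t=\frac{\beta_t}{3\rho}.$$

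Let $p_t$ be the sampling distribution in round $t$, and let $p_t(w)$ be the total probability of a node $w$. For $u=\operatorname{act}_t(x)$ and an integer $n\ge1$, define
$$\hat\mu_t(x)=\frac{r_t\mathbf 1\{x_t\in u\}}{p_t(u)+\beta_t},\qquad \theta_t(x)=\frac{\beta_t}{p_t(u)+\beta_t},\qquad \operatorname{conf}_{t,n}(x)=\frac{\sqrt{\iota nT}+2\sum_{s\le t}\theta_s(x)}{\sqrt q}.$$
These quantities are constant on each node of $\mathcal A_t$. We therefore also evaluate them at such nodes and their descendants.

Let $\tau(v)$ be the round at the end of which $a(v)$ became active, with $\tau=0$ for the root. For $w\in V(v)$, we estimate $G_t(w)-G_{\tau(v)}(w)$ by
$$\hat D_t(v,w)=\sum_{s=\tau(v)+1}^t\frac{r_s\mathbf 1\{x_s\in w\}}{p_s(w)+\beta_s\sqrt q/m(v)}.$$
When $n$ nodes are active, the splitting condition is
$$\max_{w,w'\in V(v)}\big(\hat D_t(v,w)-\hat D_t(v,w')\big)>3m(v)\operatorname{conf}_{t,n}(v).\tag{4}$$

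**Algorithm 1: Tiered Zooming**

1. Set $\mathcal A\gets\{X\}$ and $S_0\equiv0$.
2. For $t=1,\dots,T$:
   - *Sample.* Set $\mathcal A_t\gets\mathcal A$. Draw $x_t$ from $p_t(x)\propto\nu(x)e^{\eta_tS_{t-1}(x)}$ and observe $r_t$. Let $u_t=\operatorname{act}_t(x_t)$.
   - *Update.* Set $g_t=\hat\mu_t+2\rho\theta_t$ and $S_t=S_{t-1}+g_t$.
   - *Zoom.* While some internal node $v\in\mathcal A$ with $v\subseteq u_t$ satisfies (4) for $n=|\mathcal A|$, replace $v$ by its children.

Scores are constant on active nodes. Sampling thus amounts to choosing an active node and descending from it at random.

**Regret Bound.** The algorithm needs only the tree, the horizon and a lower bound on the quality.

**Theorem 3.1.** *Suppose the instance has prefix quality $q$ or interval quality $q$, and run Algorithm 1 with the corresponding tuning. Then*
$$R(T)\lesssim\Lambda\sqrt{\iota MT/q}.$$
*Moreover, for every $(c,d)$ satisfying (2) with slack $\sigma=12\Lambda$,*
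$$R(T)\lesssim\Lambda\,T^{\frac{d+1}{d+2}}\left(\frac{bc\,\iota^2}{q}\right)^{\frac1{d+2}}.$$
*If the quality condition holds only at the ancestors of one maximizer of $G_T$, the first bound still holds, and the second holds for the covering dimension.*

The slack of Podimata and Slivkins is polylogarithmic. Ours is $\tilde O(1)$ under interval tuning and $\tilde O(2^{\sqrt H})$ under prefix tuning. In doubling spaces, the slack can be absorbed into the multiplier. The next corollary does this, and also removes the need to know $q$.

**Corollary 3.2.** *Fix $D,c,d,q$ and $\alpha\in(0,1]$. Let the rewards on $[0,1]^D$ satisfy $|\mu_t(x)-\mu_t(y)|\le\|x-y\|_\infty^\alpha$ and have prefix quality $q$ on the tree of dyadic cubes. Suppose that, for every $\epsilon\in(0,1]$, the set $X^1_\epsilon$ is covered by $c\epsilon^{-d}$ dyadic cubes of side at most $\epsilon^{1/\alpha}$. An algorithm that knows only $D$ and $T$ achieves $R(T)\le T^{\frac{d+1}{d+2}+o(1)}$.*

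## 4 Results for the Price of an Unknown Metric

The following bound applies to every algorithm, even one that knows all the parameters in the statement.

**Theorem 4.1.** *Let $k\ge1$ and $T\ge2k$ be integers. Let $J\ge1$ and $1/q\ge8$ be powers of two. Consider the complete binary tree of height $H\ge(k+1)^2+\log_2(J^2/q)$. For every algorithm, there is an instance with Bernoulli rewards, prefix quality $q$, at most $JH^2$ regions and $\omega(X)\le2^k\sqrt{J/(qT)}$, on which*
$$R(T)\ge\frac1{280k}\min\left\{T,\ 2^k\sqrt{JT/q}\right\}.$$

For $H\ge7$, take $J=1$, $q=1/8$ and $k=\lfloor\sqrt{H-3}\rfloor-1$. Then $2^k\ge2^{\sqrt H}/8$, so Theorems 3.1 and 4.1 give the minimax rate
$$\tilde\Theta\big(\min\{T,\ 2^{\sqrt H}\sqrt T\}\big).$$
A learner that knew the widths could run EXP3 on the regions and obtain $\tilde O(\sqrt T)$. Without the widths, height $O(\log^2T)$ already forces regret $\Omega(T/\log T)$.

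**Corollary 4.2.** *Let $d\ge0$, and let $k,q$ be as above, with $4^k\le qT$ and $H\ge(k+1)^2+2\log_2T$. For every algorithm, there is an instance with prefix quality $q$ and covering dimension at most $d$, with multiplier $H^2$, on which*
$$R(T)\ge\frac1{400k}\,T^{\frac{d+1}{d+2}}\left(\frac{4^k}{q}\right)^{\frac1{d+2}}.$$

The powers of $T$ and $q$ match Theorem 3.1. For fixed $d$ and $q$, and $H=\lceil3\log_2T\rceil$, the optimal overhead is therefore $2^{\Theta(\sqrt{\log T})}$.

## 5 Analysis (Outline)

### 5.1 Upper Bound: Controlling Amplification with Tiers

Suppose $v$ has been monitored since round $\tau$ and has not been split. Then $\operatorname{vis}(G_t-G_\tau,v)$ is small. Prefix quality concerns the whole history, so it only gives
$$\operatorname{osc}(G_t,v)\le2\operatorname{vis}(G_t-G_\tau,v)+2\operatorname{osc}(G_\tau,v).$$
Each restart of the monitoring can thus double the unseen variation. Restarting at every level costs $2^H$. Never restarting costs $2^{H/2}$, because early samples rarely reach deep nodes.

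Tiers balance these two effects. After $k$ restarts, the error is already about $2^k$ confidence widths. Noise of that size permits monitoring $2k$ levels ahead, so $\sqrt H$ restarts cover the tree (Lemma A.2).

The bonus in $g_t$ covers this error, and a potential argument bounds the regret in terms of the number of active nodes (Lemma A.3). Finally, a split certifies that the node is both wide and nearly optimal, which bounds that number (Lemma A.4).

### 5.2 Lower Bound: Hiding behind Past Variation

We hide a random path and attach to each of its nodes a marker, consisting of two sibling subtrees with opposite rewards. Condition (1) holds as long as no marker has more than twice the cumulative amplitude of a marker above it.

A marker that has stopped changing still helps to satisfy (1), but it emits no signal. The adversary freezes a block of the path and doubles everything below it. It then doubles the block and everything above it, and repeats with the next block. In stage $r$, a block of $2r+1$ levels suffices to conceal the change. Hence about $k^2$ levels allow $k$ doublings.

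## 6 Conclusion

A taxonomy can replace a metric in adversarial bandits. The cost is polynomial in $H$ and $\log T$ when variation is visible on every time interval. When it is visible only in running sums, the cost is $2^{\Theta(\sqrt H)}$, and in dimension zero it is $2^{\sqrt H}$ up to polynomial factors. For $d>0$, our bounds do not determine the constant in front of $\sqrt H$.

## Appendix A: Proof of Theorem 3.1

Both bounds are trivial if $T<\iota$. We therefore assume $T\ge\iota$, so that $\beta_t\le1$. Note that $\iota\ge4+\log_2T$. Also, $\operatorname{conf}_{t,n}\ge1$, and it is nondecreasing in both indices. Let $\mathcal A_{T+1}$ be the final partition, and set $N_0=1$.

### A.1 Regret Bound under Clean Events

Let $\mathcal E$ be the event that the following hold for all $1\le t\le T$ and all integers $n\in[N_t,|X|]$.

- **(E1)** Every arm $x$ satisfies
$$\Big|\sum_{s\le t}\big(\hat\mu_s(x)-\mu_s(\operatorname{act}_s(x))\big)\Big|\le\operatorname{conf}_{t,n}(x).$$
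- **(E2)** If an internal node $v$ is active at some point in the zoom step of round $t$, then every $w\in V(v)$ satisfies
$$\big|\hat D_t(v,w)-G_t(w)+G_{\tau(v)}(w)\big|\le m(v)\operatorname{conf}_{t,n}(v).$$
- **(E3)** $p_t(u_t)\ge4^{-H}T^{-2}$.

Lemma A.6 shows that $\Pr(\mathcal E^c)\le2^{1-H}/T$. Write $C_t=\operatorname{conf}_{t,N_{t+1}}$. Call an arm *regular* if the quality condition corresponding to the tuning holds at all of its ancestors.

**Lemma A.1.** *On $\mathcal E$, for $0\le t\le T$ and $v\in\mathcal A_{t+1}$,*
$$\operatorname{vis}(G_t-G_{\tau(v)},v)\le5m(v)C_t(v).$$

*Proof.* The claim is trivial for leaves and for $t=0$. For internal $v$, we show by induction on $t$ that (4) fails with $n=N_{t+1}$. At $t=0$, its left side is zero. For $t\ge1$ and $v\subseteq u_t$, it fails because the zoom step has ended. For other $v$, the estimates are unchanged from round $t-1$, and the threshold has not decreased. Applying (E2) to both $w$ and $w'$ gives the claim. ∎

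**Lemma A.2.** *On $\mathcal E$, for every regular $x$, every $0\le t\le T$ and every $n\in[N_t,|X|]$,*
$$G_t(x)\le S_t(x)+\rho\sqrt{\iota nT}\le G_t(x)+2\Lambda\operatorname{conf}_{t,n}(x).$$

*Proof.* The middle expression equals $\sum_{s\le t}\hat\mu_s(x)+\Lambda\operatorname{conf}_{t,n}(x)$, so the case $t=0$ is immediate. For $t\ge1$, we have $C_{t-1}\le\operatorname{conf}_{t,n}$. By (E1), it suffices to show
$$\Big|\sum_{s\le t}\big(\mu_s(x)-\mu_s(\operatorname{act}_s(x))\big)\Big|\le(\Lambda-1)C_{t-1}(x).\tag{5}$$

Divide $\{1,\dots,t\}$ into maximal intervals $(s_0,s_1]$ on which $\operatorname{act}_s(x)$ is a fixed node $v$. Each interval contributes at most $\operatorname{osc}(G_{s_1}-G_{s_0},v)$ in absolute value. Leaves contribute zero, and at most $H$ intervals correspond to internal nodes.

*Interval tuning.* Here $\tau(v)=s_0$. By (1) and Lemma A.1,
$$\operatorname{osc}(G_{s_1}-G_{s_0},v)\le1+2\operatorname{vis}(G_{s_1-1}-G_{s_0},v)\le11C_{t-1}(x).$$
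Since $11H\le\Lambda-1$, this proves (5).

*Prefix tuning.* Let $B_k=11(k+1)2^k$. We claim that, whenever $v=\operatorname{act}_{s+1}(x)$ has tier $k$,
$$\operatorname{osc}(G_s,v)+1\le B_kC_s(x).\tag{6}$$
We use induction on $k$, for all $s$ simultaneously. If $k=0$, then $v$ is the root, and (1) and Lemma A.1 give $\operatorname{osc}(G_s,v)\le10C_s(x)$.

If $k\ge1$, put $\tau=\tau(v)$, so that $1\le\tau\le s$. The node $u=\operatorname{act}_\tau(x)$ is a strict ancestor of $a(v)$, so its tier is less than $k$. The induction hypothesis at time $\tau-1$ gives
$$\operatorname{osc}(G_\tau,v)\le\operatorname{osc}(G_{\tau-1},u)+1\le B_{k-1}C_s(x).$$
Using (1) and Lemma A.1 again,
$$\begin{aligned}
\operatorname{osc}(G_s,v)+1&\le2\operatorname{vis}(G_s-G_\tau,v)+2\operatorname{osc}(G_\tau,v)+1\\
&\le(11\cdot2^k+2B_{k-1})C_s(x)=B_kC_s(x).
\end{aligned}$$
This proves (6).

Applying (6) at $s_0$ and $s_1-1$, each interval contributes at most
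$$\operatorname{osc}(G_{s_0},v)+\operatorname{osc}(G_{s_1-1},v)+1\le2B_KC_{t-1}(x).$$
Since $2HB_K\le\Lambda-1$, inequality (5) follows. ∎

**Lemma A.3.** *If some maximizer $x^*$ of $G_T$ is regular, then $R(T)\le2+10\rho\sqrt{\iota T\,\mathbb EN_T}$.*

*Proof.* Consider the potential
$$\Phi(\eta,S)=\frac1\eta\ln\sum_x\nu(x)e^{\eta S(x)}.$$
It is nondecreasing in $\eta$ by Jensen's inequality. We have $0\le\eta_tg_t\le\eta_t(1/\beta_t+2\rho)\le1$. Hence $e^z\le1+z+z^2$ gives
$$\Phi(\eta_t,S_t)-\Phi(\eta_t,S_{t-1})\le\sum_{u\in\mathcal A_t}p_t(u)\big(g_t(u)+\eta_tg_t(u)^2\big).$$
The rates $\eta_t$ are nonincreasing, and $\ln(1/\nu(x^*))\le\iota$. Summing over $t$ therefore yields
$$S_T(x^*)\le\frac{\iota}{\eta_T}+\sum_{t=1}^T\sum_{u\in\mathcal A_t}p_t(u)\big(g_t(u)+\eta_tg_t(u)^2\big).$$

The definition of $g_t$ gives
$$\sum_up_t(u)g_t(u)\le r_t+2\rho\beta_tN_t,\qquad p_t(u)g_t(u)^2\le\frac{2\cdot\mathbf 1\{u=u_t\}}{p_t(u)}+8\rho^2\beta_t.$$
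Thus the quadratic term of round $t$ has conditional expectation at most $10\rho^2\eta_tN_t\le4\rho\beta_tN_t$. Since $\beta_tN_t\le\sqrt{\iota N_T/T}$ and $\iota/\eta_T=3\rho\sqrt{\iota N_TT}$,
$$\mathbb ES_T(x^*)\le\mathbb E\sum_tr_t+9\rho\,\mathbb E\sqrt{\iota N_TT}.$$

Because $S_T\ge0$, Lemma A.2 implies that, on every outcome,
$$G_T(x^*)\le S_T(x^*)+\rho\sqrt{\iota N_TT}+T\mathbf 1\{\mathcal E^c\}.$$
Take expectations and apply Jensen's inequality. ∎

### A.2 Bound on the Number of Active Nodes

**Lemma A.4.** *On $\mathcal E$, suppose $v$ is split in round $t$ while $n$ nodes are active. Then*
$$t\,\omega(v)\ge\operatorname{conf}_{t,n}(v)\ge\sqrt{\iota nT/q}.\tag{7}$$
*If all arms are regular, then also $\Delta_t(x)\le6\Lambda\omega(v)$ for every $x\in v$.*

*Proof.* By (4) and (E2), $\operatorname{vis}(G_t-G_{\tau(v)},v)>m(v)\operatorname{conf}_{t,n}(v)$. The left side is at most $t\omega(v)$, which proves (7).

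Let $x\in v\subseteq u_t$ and $y\in X$. The sampling rule gives
$$p_t(u_t)\le2^H\exp\big(\eta_t(S_{t-1}(x)-S_{t-1}(y))\big).$$
Together with (E3), this implies
$$S_{t-1}(y)-S_{t-1}(x)\le\iota/\eta_t\le3\Lambda\operatorname{conf}_{t,n}(v).$$
Apply Lemma A.2 at time $t-1$, using its first inequality for $y$ and its second for $x$. We obtain
$$G_t(y)-G_t(x)\le1+5\Lambda\operatorname{conf}_{t,n}(v)\le6\Lambda t\omega(v).\qquad∎$$

**Proof of Theorem 3.1.** If $N_T\le\bar N$ on $\mathcal E$, then $\mathbb EN_T\le\bar N+2^H\Pr(\mathcal E^c)\le\bar N+1$. By Lemma A.3, it suffices to bound $N_T$ on $\mathcal E$.

By (7), no node of width zero is split. Hence $N_T\le M$, which gives the first bound.

For the second bound, we use a counting fact: at most $\operatorname{cov}(Y,\delta)$ nodes contained in $Y$ have width greater than $\delta$. Indeed, take a minimum cover, whose nodes are disjoint. Widths are monotone under inclusion, so each node being counted is a union of cover nodes strictly below it, with at least one inside each of its children. Ordered by inclusion, the counted nodes and the cover nodes form a forest. Its leaves are the cover nodes, and each internal vertex has at least two children. This proves the fact.

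Suppose a node $v$ with $\omega(v)\in(\delta,2\delta]$ is split in round $t$. By (7), $t\ge\iota/\omega(v)^2\ge\delta^{-2}$. Lemma A.4 then gives $v\subseteq X_\delta^{12\Lambda}$, so there are at most $c\delta^{-d}$ such nodes. Under the covering-dimension hypothesis, the same count follows by taking $Y=X$, and no regularity is needed.

Fix $\epsilon\in[1/T,1]$. Summing over the scales $\delta=2^i\epsilon<1$, $i\ge0$, at most $c\epsilon^{-d}\log_2(2T)$ nodes of width greater than $\epsilon$ are split. By (7), a node of width at most $\epsilon$ can be split only while $n\le qT\epsilon^2/\iota$. Each split adds at most $b$ nodes, so
$$N_T\le\frac{qT\epsilon^2}{\iota}+b+bc\epsilon^{-d}\log_2(2T)\le\frac{qT\epsilon^2}{\iota}+bc\,\iota\,\epsilon^{-d}.$$
Lemma A.3 now gives
$$R(T)\lesssim\Lambda\left(\epsilon T+\sqrt{bc\,\iota^2T\epsilon^{-d}/q}\right).$$
Choose $\epsilon=(bc\,\iota^2/(qT))^{1/(d+2)}$, which is at least $1/T$. If it exceeds $1$, the theorem follows from $R(T)\le T$. ∎

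**Proof of Corollary 3.2.** Truncate the dyadic tree at depth $\lceil(\log_2T)^{3/2}\rceil$, and play a leaf by sampling uniformly from its cube. Use prefix tuning with quality parameter $1/\log_2T$. Then $\Lambda$ and $\iota$ are $T^{o(1)}$. For large $T$, every $\mu_t$ varies by at most $1/T$ on each leaf, so truncation adds at most $1$ to the regret.

Truncation preserves quality $q$. If all cubes visible from $v$ survive, then $\operatorname{vis}$ is unchanged and $\operatorname{osc}$ does not increase. Otherwise all leaves below $v$ are visible, and $\operatorname{vis}=\operatorname{osc}$. For large $T$, quality $q$ implies quality $1/\log_2T$.

The set $X_\epsilon^{12\Lambda}$ of the truncated instance is empty unless $\epsilon\ge T^{-1/2}$. In that case, its leaves lie in the set $X^1_{\epsilon'}$ of the original instance, where $\epsilon'=\min\{1,14\Lambda\epsilon\}$. Subdivide each cube in the assumed cover of $X^1_{\epsilon'}$ into at most $2^D(14\Lambda)^{D/\alpha}$ cubes of side at most $\epsilon^{1/\alpha}$. Replace any cube below the truncation depth by the leaf containing it. This proves (2) with multiplier $cT^{o(1)}$, and Theorem 3.1 applies. ∎

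### A.3 Lemmas for Concentration

**Lemma A.5.** *Fix $\lambda>0$. Let $I_s\in\{0,1\}$, $\pi_s,y_s\in[0,1]$ and $\gamma_s>0$ be predictable, and let $Z_s\in[0,1]$ be adapted. Suppose that, whenever $I_s=1$, we have $\gamma_s\ge\lambda$ and $Z_s$ has conditional mean $\pi_sy_s$. With probability at least $1-2e^{-\iota}$, for all $t$,*
$$\left|\sum_{s\le t}I_s\left(\frac{Z_s}{\pi_s+\gamma_s}-y_s\right)\right|\le\frac\iota\lambda+2\sum_{s\le t}\frac{I_s\gamma_s}{\pi_s+\gamma_s}.$$

*Proof.* Put $Y_s=Z_s/(\pi_s+\gamma_s)$ and $\zeta_s=\gamma_s/(\pi_s+\gamma_s)$. Write $\mathbb E_s$ for expectation given the past. When $I_s=1$,
$$0\le\lambda Y_s\le1,\qquad |\mathbb E_sY_s-y_s|\le\zeta_s,\qquad \lambda\mathbb E_sY_s^2\le\zeta_s.$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_se^{\pm\lambda(Y_s-y_s)}\le e^{2\lambda\zeta_s}$. Apply Ville's inequality to the two supermartingales $\exp\big(\lambda\sum_{s\le t}I_s(\pm(Y_s-y_s)-2\zeta_s)\big)$. ∎

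**Lemma A.6.** $\Pr(\mathcal E^c)\le2^{1-H}/T$.

*Proof.* For (E1), fix $(x,n)$ and write $u=\operatorname{act}_s(x)$. Apply Lemma A.5 with $I_s=\mathbf 1\{N_s\le n\}$ and
$$Z_s=r_s\mathbf 1\{x_s\in u\},\quad \pi_s=p_s(u),\quad y_s=\mu_s(u),\quad \gamma_s=\beta_s,\quad \lambda=\sqrt{\iota/(nT)}.$$

For (E2), fix $(v,w,n)$ and put $\kappa=\sqrt q/m(v)\le1$. Let $I_s=1$ exactly when $N_s\le n$ and some $u\in\mathcal A_s$ satisfies $v\subseteq u\subseteq a(v)$. In the situation of (E2), the selected rounds up to $t$ are precisely $(\tau(v),t]$. In those rounds, $p_s$ is proportional to $\nu$ on $w$. We may therefore take
$$Z_s=r_s\mathbf 1\{x_s\in w\},\quad \pi_s=p_s(w),\quad y_s=\mu_s(w),\quad \gamma_s=\kappa\beta_s,\quad \lambda=\kappa\sqrt{\iota/(nT)}.$$
By (3), $p_s(w)\ge\kappa^2p_s(u)$. Hence
$$\frac{\gamma_s}{\pi_s+\gamma_s}\le\frac{\beta_s}{\kappa p_s(u)+\beta_s}\le\frac{\theta_s(v)}\kappa,$$
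and Lemma A.5 gives (E2).

There are at most $4^H+2\cdot8^H\le3\cdot8^H$ applications of the lemma. Their total failure probability is at most $2^{-H}T^{-2}$. Finally, at most $2^H$ nodes are active in each round, so (E3) fails with probability at most $2^{-H}/T$. ∎

## Appendix B: Proof of Theorem 4.1

### B.1 Construction

Write $q=2^{-j}$, where $j\ge3$, and put $L=(k+1)^2$. We construct a random instance. All random choices are independent and are made before play begins.

**Trunk.** Let $U_0=\{X\}$. For $i<\log_2J$, call the nodes of $U_i$ *forks* and their children *trunk nodes*. The left children of these trunk nodes form $U_{i+1}$. The right child of a trunk node is its *side branch*.

**Paths.** From each of the $J$ nodes of $U_{\log_2J}$, draw a uniformly random downward path with $L$ edges. Its first $L$ nodes are *path nodes*. The side branch of a path node is its child off the path. Divide the path nodes into consecutive blocks $1,\dots,k+1$. Block $r\le k$ has $2r+1$ nodes, and block $k+1$ has one node. Choose one of the $J$ paths uniformly at random and call it *special*.

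**Markers.** Call trunk nodes and path nodes *marked*. For each marked $v$, choose uniformly a node $y(v)$ in its side branch, $j-2$ levels below $v$. We encode this choice by $j-3$ independent bits. The marker $\phi_v$ equals $+1$ on the left child of $y(v)$, equals $-1$ on the right child, and vanishes elsewhere. The assumption on $H$ ensures that these nodes exist. Side branches are disjoint, so the markers have disjoint supports.

**Rewards.** Set
$$T_0=\left\lfloor\frac T{2k}\right\rfloor\ge\frac T{4k},\qquad h=\frac1{70k}\min\left\{\sqrt{JT/q},\ 2^{-k}T\right\}.$$
To *raise* a set $W$ of marked nodes by $\delta$ means to use
$$\mu_t=\frac12+\frac\delta{T_0}\sum_{v\in W}\phi_v$$
for $T_0$ consecutive rounds. In the **initial phase**, raise the trunk nodes and the special path by $h$. Then, for $r=1,\dots,k$, run the following phases.

- **Hidden phase $r$:** raise blocks $r+1,\dots,k+1$ of the special path by $2^{r-1}h$.
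- **Open phase $r$**, omitted when $r=k$: raise the trunk nodes and blocks $1,\dots,r$ of all paths by $2^{r-1}h$.

There are $2k$ phases. In any remaining rounds, $\mu_t\equiv1/2$. Rewards are Bernoulli. Every mean is within $2^{k-1}h/T_0$ of $1/2$. By the choice of $h$, the means lie in $[1/4,3/4]$, and $\omega(X)\le2^k\sqrt{J/(qT)}$.

**Lemma B.1.** *Every realization has prefix quality $q$ and at most $JH^2$ regions.*

*Proof.* Write $G_t=t/2+\sum_vz_t(v)\phi_v$, where $z_t(v)\ge0$. We first show that
$$z_t(v')\le2z_t(v)\qquad\text{whenever }v'\subseteq v\text{ are marked}.\tag{8}$$
On the trunk and the special path, all amplitudes are equal during the initial phase. They all equal $2^{r-1}h$ at the start of hidden phase $r$. They remain in $[2^{r-1}h,2^rh]$ during that phase and the following open phase. A node on any other path is raised only together with all of its marked ancestors. This proves (8).

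A node of positive width is of one of three kinds.

- *A marked node $v$.* The children of $y(v)$ are visible, so $\operatorname{vis}(G_t,v)\ge2z_t(v)$. By (8), $\operatorname{osc}(G_t,v)\le4z_t(v)$.
- *A fork.* Its two children have the same amplitude, and the halves of their markers lie $j$ levels below the fork. The same argument applies.
- *A node in the side branch of some $v$ that contains $y(v)$.* Here $\operatorname{vis}=\operatorname{osc}=2z_t(v)$.

Thus (1) holds everywhere.

There are $J-1$ forks and at most $J(L+2)$ marked nodes. Each marked node accounts for $j-2$ nodes of the third kind. In a binary tree, $M$ is one more than the number of nodes of positive width. Hence $M\le J+J(L+2)(j-1)\le JH^2$. ∎

### B.2 Main Proof

Let $P$ be the joint law of the construction and the interaction. Define $Q$ in the same way, but delete the markers of the special path from $\mu_t$ in the initial phase and in all hidden phases. Call a round of these phases a *hit* if $x_t$ lies in the support of a marker deleted in that round.

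**Hits are rare under $Q$.** Up to the end of hidden phase $r$, the means under $Q$ depend only on the trunk markers and on the edges and markers of blocks before $r$. In that phase, $x_t$ is therefore independent of the choice of special path and of the bits defining blocks $r,\dots,k+1$. A hit requires three things:

1. The arm $x_t$ lies below the first node of the special path.
2. It agrees with that path on the $2r+1$ edges leaving the nodes of block $r$.
3. It lies in the marker of the side branch containing it.

The successive conditional probabilities are at most $1/J$, $2^{-(2r+1)}$ and $2^{-(j-3)}=8q$. So in each round of hidden phase $r$,
$$Q(\text{hit})\le\frac{4q}{4^rJ}\le\frac18.$$
In the initial phase, the first and third requirements give $Q(\text{hit})\le8q/J$.

**The two laws are close.** The reward distributions differ only on hits. On a hit, their means are $1/2$ under $Q$ and $1/2\pm\delta/T_0$ under $P$, where $\delta$ is the current raise. For $|z|\le1/4$,
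$$\operatorname{kl}\big(\tfrac12,\tfrac12+z\big)=-\tfrac12\ln(1-4z^2)\le4z^2.$$
The chain rule gives
$$\operatorname{KL}(Q\|P)\le\frac{8q}J\cdot\frac{4h^2}{T_0}+\sum_{r=1}^k\frac{4q}{4^rJ}\cdot\frac{4^rh^2}{T_0}\le\frac{36kqh^2}{JT_0}\le\frac{144}{4900}<\frac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$. Under $P$, each round of a hidden phase is therefore a hit with probability at most $1/4$.

**Regret.** The positive half of the last marker on the special path has total mean reward
$$\frac T2+h+\sum_{r=1}^k2^{r-1}h=\frac T2+2^kh.$$
In the initial and open phases, the learner gains at most $h+\sum_{r<k}2^{r-1}h=2^{k-1}h$ over the baseline of $1/2$ per round. In the hidden phases, its expected gain is at most $\frac14\sum_{r\le k}2^{r-1}h\le2^{k-2}h$.

Averaged over the construction, the regret is thus at least
$$2^{k-2}h=\frac1{280k}\min\left\{2^k\sqrt{JT/q},\ T\right\}.$$
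Some realization attains this bound, and Lemma B.1 completes the proof. ∎

**Proof of Corollary 4.2.** Put $z=qT/4^k\ge1$, and let $J$ be the largest power of two not exceeding $z^{d/(d+2)}$. Then $\log_2(J^2/q)\le2\log_2T$ and $T\ge2k$, so Theorem 4.1 applies.

Let $\epsilon_0=\sqrt{J/z}$. We have $\epsilon_0\le z^{-1/(d+2)}\le1$, and hence $J\le\epsilon_0^{-d}$. For $\epsilon\ge\epsilon_0$, the root alone covers $X$. For smaller $\epsilon$,
$$\operatorname{cov}(X,\epsilon)\le JH^2\le H^2\epsilon^{-d}.$$
Finally, $\epsilon_0\ge z^{-1/(d+2)}/\sqrt2$. The regret is therefore at least $T\epsilon_0/(280k)\ge Tz^{-1/(d+2)}/(400k)$. ∎

### B.3 Quality in Each Round Is Insufficient

Let $2^H\ge4T$. Take a single random path from the root with $H-1$ path nodes, and attach markers with $j=3$. Let $v^*$ be the last path node. For independent uniform signs $\xi_t$, use Bernoulli rewards with means
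$$\mu_t=\frac12+\frac14\phi_{v^*}+\frac{\xi_t}4\sum_{v\ne v^*}\phi_v.$$
All amplitudes have the same absolute value, so each $\mu_t$ has quality $1/8$ at every node. There are $O(H)$ regions.

Outside the support of $\phi_{v^*}$, the observations are independent fair coins, regardless of the path. The learner therefore reaches that support within $T$ rounds with probability at most $T2^{1-H}\le1/2$. Its expected reward is at most $5T/8$, while the best arm earns $3T/4$. Hence some realization has regret at least $T/8$.
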